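# Reconstructing Random Arithmetic Formulas by Linear Algebra

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gupta, Kayal and Qiao showed that a random arithmetic formula in alternating normal form (ANF) can be recovered in polynomial time from blackbox access to its output. We give a short proof of their theorem. Our algorithm reads the gradient of the output along one fixed four-dimensional subspace. By solving linear systems and diagonalizing a $4\times4$ matrix, it passes from the gradient of a gate to the gradients of the gates below it. At a leaf, the gradient is the list of coefficients being sought.

The analysis uses Cramer's rule, the Schwartz–Zippel lemma and Macaulay's classical theorem on forms with no common zero. For formulas of size $s$ with coefficients drawn from a set $S$, the failure probability is $O(s^{5/2})/|S|$, independently of the number $n$ of variables. The proof applies for $n\ge 36$, where the original one needs $n\ge129$.

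## 1 Introduction

Can a formula be recovered from the values of the polynomial it computes? In the *reconstruction problem* we may evaluate a polynomial $f\in\mathbb F[X_1,\dots,X_n]$ at points of our choice, and we must produce a small formula for it. Finding a smallest one is NP-hard already for set-multilinear formulas of depth three [Hås90]. It is therefore natural to ask for an algorithm that works on most formulas.

**The distribution on input instances.** An *ANF formula of height* $0$ is a leaf labelled by an affine form $a_0+a_1X_1+\dots+a_nX_n$. An ANF formula of height $\Delta\geq1$ is an expression
$$\phi_1\cdot\phi_2+\phi_3\cdot\phi_4,$$
where each $\phi_i$ is an ANF formula of height $\Delta-1$. It has $4^\Delta$ leaves and size $s=2\cdot4^\Delta-1$. For a finite set $S\subseteq\mathbb F$, the distribution $\mathcal D(n,s,S)$ chooses all leaf coefficients independently and uniformly from $S$.

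**Previous works.** Gupta, Kayal and Qiao [GKQ14] introduced this distribution and gave a polynomial-time reconstruction algorithm for it. Medini and Shpilka [MS21] observed that the same algorithm also handles formulas with linearly independent leaves. Gupta, Saha and Thankey [GST23] gave an equivalence test for general read-once formulas. These last two results concern the case $n\ge4^\Delta$, whereas here $s$ may be arbitrarily large compared to $n$. For that setting we know of no proof other than the original one.

**Our contribution.** We give a new proof of the main theorem of [GKQ14] (Theorems 1 and 67 there).

**Theorem 1.** *Let $\mathbb F$ be a field of characteristic $0$, let $S\subseteq\mathbb F$ be finite, and let $n\ge36$. There is a randomized algorithm which, given $s$ and blackbox access to the output $f$ of an $n$-variate ANF formula $\phi$ of size $s$, runs in time $(ns)^{O(1)}$ and returns either an ANF formula of size $s$ computing $f$, or* `Fail`*. It succeeds on all but an $O(s^{5/2})/|S|$ fraction of the formulas in $\mathcal D(n,s,S)$.*

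The corresponding fraction in [GKQ14] is $n^2s^{O(1)}/|S|$.

**Remark 2.**

1. **The number of variables.** The statement in [GKQ14] displays no lower bound on $n$, but its proof needs $n\ge129$. Step AFR3 and Lemma 65 there use projections indexed by pairs $127<i<j\le n$. Theorem 1 thus covers every $n$ for which the result was proved. We claim nothing for $n<36$.

2. **The model of computation.** As in [GKQ14], field operations and root extraction for polynomials of constant degree have unit cost. Roots are taken in the algebraic closure $\overline{\mathbb F}$. On the formulas we analyze, only one step can leave $\mathbb F$: we use two square roots to write each bottom quadratic as $\ell_1\ell_2+\ell_3\ell_4$. These quadratics do have such expressions over $\mathbb F$. Finding one is the task of step AFR5 in [GKQ14], and any routine for that step may be substituted.

3. **Internal randomness.** Random bits are used only in a final identity test, which accepts a wrong formula with probability at most $2^{-ns}$. As in [GKQ14], the statement ignores this error.

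### 1.1 Discussion

The original proof extracts the top-dimensional component of an ideal, builds resultant systems that detect dimension, and solves systems of polynomial equations. It analyzes these steps through an iterated Jacobian. It then aligns the answers for $O(n^2)$ projections under the symmetry group of the formula. The proof below needs none of these steps.

Several of our ingredients come from earlier work.

- From [GKQ14] we keep the top-down recursion and the central observation that $f_1f_2+f_3f_4$ is singular wherever all four $f_i$ vanish. We also follow that paper in proving genericity from an explicit example built out of powers.
- Restricting partial derivatives to a subspace, and splitting a vector space by an algebra of maps that preserve it, are both used by Garg, Kayal and Saha [GKS20], building on [KS19, CIK97].
- It is classical that saturating the Jacobian ideal of a nodal hypersurface gives the ideal of its nodes (see [Dim12]). Lemma 9 is an effective statement of this kind for several polynomials at once.

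## 2 Basic Idea and Approach

After homogenizing, we have $f=f_1f_2+f_3f_4$, where the $f_i$ are forms of degree $e$ in $X_0,\dots,X_n$. A recursive algorithm must answer three questions.

(Q1) How do we store an intermediate polynomial, which may have exponentially many monomials?

(Q2) How do we find the linear span of $f_1,\dots,f_4$?

(Q3) How do we find the $f_i$ inside their span?

**Tackling Q1.** We store all $n+1$ first partial derivatives, with $X_5,\dots,X_n$ set to zero *after* differentiating. This takes polynomial space. It does not determine a general form, but it does determine a linear form. Once the recursion reaches the leaves, nothing remains to be lifted.

**Tackling Q2.** Every derivative of $f$ lies in the ideal generated by the $f_i$. After restriction to five variables, a converse holds for random formulas: a fixed power of $X_0$ multiplies each $f_i$ into the ideal of the derivatives. This describes the span of the restricted $f_i$ by linear equations. One more linear system, much like a step of Hensel lifting, gives the span of their gradients.

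**Tackling Q3.** We apply the same construction to four gradients at once. Up to an unknown $4\times4$ change of basis, it returns $V_1\times\dots\times V_4$, where $V_i$ is spanned by the four restricted polynomials below $f_i$. Only diagonal matrices preserve this product. An eigenvector computation therefore undoes the change of basis.

**Organization.** Section 3 collects the preliminaries. Section 4 gives the recursive algorithm and its analysis. Section 5 deduces Theorem 1.

## 3 Preliminaries

### 3.1 Homogeneous ANF formulas

Until Section 5, all leaves are labelled by *linear* forms in $X_0,\dots,X_n$. A *gate* is a leaf or a $+$ node. We use the same symbol for a gate and for the form it computes, which has degree $2^t$ if the gate has height $t$. The *children* of a gate $f=f_1f_2+f_3f_4$ are $f_1,\dots,f_4$. We write $j^*$ for the partner of $j$ in its product, so $1^*=2$, $2^*=1$, $3^*=4$ and $4^*=3$.

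**Fact 3.**

(a) *For $c\ne0$, the leaves of an ANF formula can be rescaled so that its output is multiplied by $c$ and every gate is multiplied by a nonzero scalar.*

(b) *A sum of two products of $2^t$ linear forms each is computed by an ANF formula of height $t$.*

*Proof.* For (a), recursively multiply the first and third children by $c$. Part (b) is clear for $t=0$. For $t\geq 1$, cut each product in half and apply induction to the four halves, taking zero as the second product. □

### 3.2 Restricted gradients

Let $R=\mathbb F[X_0,\dots,X_4]$, and let $R_e$ be its space of forms of degree $e$. For a form $g\in\mathbb F[X_0,\dots,X_n]$, let $\bar g\in R$ be obtained by setting $X_5=\dots=X_n=0$. If $g$ has degree $e\geq1$, its *restricted gradient* is the column vector
$$\nabla g=\big(\overline{\partial_0g},\dots,\overline{\partial_ng}\big)^T\in R_{e-1}^{\,n+1}.$$
Euler's identity recovers $\bar g$ from $\nabla g$:
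$$\bar g=\frac1e\sum_{r=0}^4X_r\,(\nabla g)_r. \tag{1}$$
For a gate $f$ with children $f_1,\dots,f_4$, the product rule gives
$$\nabla f=\sum_{j=1}^4\bar f_{j^*}\,\nabla f_j. \tag{2}$$

### 3.3 Forms with no common zero

Call a list of forms in $X_0,\dots,X_4$ *zero-free* if they have no common zero in $\overline{\mathbb F}^5\setminus\{0\}$. We quote two classical results.

**Theorem 4** (Macaulay; see [Laz83] for (a) and [BH98, §2.1] for (b))**.** *Let $p_1,\dots,p_m\in R$ be a zero-free list of forms of degree at most $D$.*

(a) *The ideal $\langle p_1,\dots,p_m\rangle$ contains $R_{5D}$.*

(b) *If $m=5$ and the degrees are positive, then the $p_i$, in any order, form a regular sequence. That is, for every $i$ and every $a\in R$, if $ap_i\in\langle p_1,\dots,p_{i-1}\rangle$ then $a\in\langle p_1,\dots,p_{i-1}\rangle$.*

**Lemma 5** (DeMillo–Lipton–Schwartz–Zippel, see [Sch80])**.** *A nonzero polynomial of degree $D$ in $N$ variables vanishes on at most a $D/|S|$ fraction of $S^N$.*

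Together they show that a single example makes zero-freeness likely.

**Lemma 6.** *Let $p_1,\dots,p_m$ be forms in $X_0,\dots,X_4$ of degree at most $D$, whose coefficients are polynomials over $\mathbb F$ of degree at most $D$ in parameters $\mathbf a$. If the list is zero-free for some $\mathbf a\in\overline{\mathbb F}^N$, then it is zero-free for all but an $O(D^5)/|S|$ fraction of $\mathbf a\in S^N$.*

*Proof.* Consider the linear map
$$\bigoplus_iR_{5D-\deg p_i}\to R_{5D},\qquad(q_i)\mapsto\sum_iq_ip_i.$$
If the list is zero-free, the map is onto by Theorem 4(a). If the map is onto, its image contains $X_0^{5D},\dots,X_4^{5D}$, so the list is zero-free. The same equivalence holds over $\overline{\mathbb F}$.

The matrix of the map has $\rho=\binom{5D+4}4$ rows, and its entries have degree at most $D$ in $\mathbf a$. By hypothesis, some $\rho\times\rho$ minor is a nonzero polynomial in $\mathbf a$. Its degree is at most $\rho D=O(D^5)$, and Lemma 5 applies. □

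## 4 Formula Reconstruction from the Restricted Gradient

### 4.1 The Gradient Reconstruction algorithm

For a matrix $M$ over $R$ with $k$ columns, let $\operatorname{Row}(M)\subseteq R^k$ be the set of $R$-linear combinations of its rows. If the entries of $M$ lie in $R_{2e-1}$, define the $\mathbb F$-space of row vectors
$$W(M)=\{h\in R_e^{\,k}\;:\;X_0^{80e}\,h\in\operatorname{Row}(M)\}.$$
To compute it, solve $X_0^{80e}h=qM$ for $h$ and a row vector $q$ with entries in $R_{79e+1}$. This is a linear system in the coefficients of $h$ and $q$.

---

**Algorithm** $\mathrm{GR}(u,\Delta)$

**Input:** $u=\nabla f$, where $f$ is computed by a homogeneous ANF formula of height $\Delta$.

**Output:** A homogeneous ANF formula of height $\Delta$, or `Fail` if some step cannot be carried out as described.

**GR-1.** If $\Delta=0$, return the linear form with coefficient vector $u$. Otherwise put $e=2^{\Delta-1}$.

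**GR-2.** Compute a basis $h_1,\dots,h_4$ of $W(u)$. Solve
$$u=M\,(h_1,\dots,h_4)^T$$
for an $(n+1)\times4$ matrix $M$ with entries in $R_{e-1}$.

**GR-3.** If $\Delta=1$, do the following. Let $\lambda=(\lambda_1,\dots,\lambda_4)$ be the linear forms whose coefficient vectors are the columns of $M$. Compute $\bar f$ by (1), and solve $Q(\bar\lambda)=\bar f$ for a quadratic form $Q$ in four variables. Diagonalize $Q$ to write $Q(\lambda)=\sum_{i=1}^4 b_iz_i^2$ with linear forms $z_i$. Return
$$\big(b_1(z_1+\alpha z_2)\big)\cdot(z_1-\alpha z_2)+\big(b_3(z_3+\beta z_4)\big)\cdot(z_3-\beta z_4),$$
where $\alpha^2=-b_2/b_1$ and $\beta^2=-b_4/b_3$.

**GR-4.** Compute a basis $T_0,\dots,T_3$ of the linear space
$$E=\{T\in\mathbb F^{4\times4}\;:\;W(M)\,T\subseteq W(M)\}.$$
Find $\tau\in\{0,\dots,18\}$ such that $\sum_r\tau^rT_r$ has four distinct eigenvalues. Let $v_1,\dots,v_4\in\mathbb F^4$ be corresponding column eigenvectors, and put $u_i=Mv_i$.

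**GR-5.** Put $g_i=\frac1e\sum_{r=0}^4X_r(u_i)_r$. Solve $u=\sum_{i=1}^4g_iw_i$ for vectors $w_i\in R_{e-1}^{\,n+1}$. Choose $m$ such that $u_m$ is proportional to neither $u_1$ nor $w_1$. Return
$$\mathrm{GR}(u_1,\Delta-1)\cdot\mathrm{GR}(w_1,\Delta-1)+\mathrm{GR}(u_m,\Delta-1)\cdot\mathrm{GR}(w_m,\Delta-1).$$

---

There are $O(s)$ calls in all. Each solves a constant number of linear systems with $O(ne^4)$ equations and unknowns, and finds the roots of a constant number of polynomials of degree at most four. The running time is therefore $(ns)^{O(1)}$ on every input.

### 4.2 Algebraic nondegeneracy conditions

A *family* $f_1,\dots,f_k$ is either a single gate of height at least $1$ (so $k=1$), or the four children of a gate of height at least $2$ (so $k=4$). Given a family, let $f_{i1},\dots,f_{i4}$ be the children of $f_i$, and let $e$ be their degree. We use the following notation.

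- $V_i$ is the $\mathbb F$-span of $\bar f_{i1},\dots,\bar f_{i4}$, and $I_i$ is the ideal they generate in $R$. Thus $I_i\cap R_e=V_i$.
- $J$ is the $(n+1)\times k$ matrix with columns $\nabla f_i$.
- $J'$ is the $(n+1)\times4k$ matrix with columns $\nabla f_{ij}$.

**Definition 7.** *A homogeneous ANF formula is* nondegenerate *if every family in it satisfies the following conditions.*

(N1) *Any five of the $4k+1$ forms $X_0,\bar f_{11},\dots,\bar f_{k4}$ are zero-free.*

(N2) *The $k\times k$ minors of $J$ and the $4k\times4k$ minors of $J'$, taken together, are zero-free.*

In words, (N2) says that at each nonzero point at least one of $J$ and $J'$ has independent columns. Nondegeneracy passes to subformulas and is preserved by the rescaling of Fact 3(a).

**Lemma 8.** *Every family satisfying* (N1) *has the following properties.*

(a) *$\dim V_i=4$. Moreover, if $h_1,\dots,h_4$ is a basis of $V_i$ and $\sum_ja_jh_j=0$ with $a_j\in R_{e-1}$, then all $a_j$ are zero.*

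(b) *If $a\in R$ and $X_0a\in I_i$, then $a\in I_i$.*

(c) *$V_i\not\subseteq V_{i'}$ for $i\ne i'$.*

*Proof.* By Theorem 4(b), the sequence $\bar f_{i1},\dots,\bar f_{i4},X_0$ is regular in any order. This gives (b).

Suppose $\sum_ja_j\bar f_{ij}=0$, where the $a_j$ are forms of degree less than $e$. By regularity, each $a_j$ lies in the ideal generated by the other three forms. These have degree $e$, so $a_j=0$. Taking the $a_j$ constant shows that $\dim V_i=4$, and a change of basis gives the rest of (a).

Finally, $\bar f_{i'1},\dots,\bar f_{i'4},\bar f_{i1}$ is also a regular sequence. Since $1\notin I_{i'}$, we get $\bar f_{i1}\notin I_{i'}$, which gives (c). □

The next lemma answers both Q2 and Q3.

**Lemma 9.** *For every family satisfying* (N1) *and* (N2)*, and every $A\in\mathrm{GL}(k,\mathbb F)$,*
$$W(JA)=(V_1\times\dots\times V_k)\,A.$$

*Proof.* Since $W(JA)=W(J)A$, we may take $A$ to be the identity. By (2) we have $J=J'C$, where $C$ is the $4k\times k$ matrix whose row $(i,j)$ has $\bar f_{ij^*}$ in position $i$ and zeros elsewhere. Hence
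$$\operatorname{Row}(J)\subseteq\operatorname{Row}(C)=I_1\times\dots\times I_k.$$
If $h\in W(J)$, then $X_0^{80e}h_i\in I_i$ for each $i$. By Lemma 8(b), $h_i\in I_i\cap R_e=V_i$. This proves one inclusion.

For the other, consider the ideal
$$\mathfrak a=\{\delta\in R\;:\;\delta\operatorname{Row}(C)\subseteq\operatorname{Row}(J)\}.$$
We use Cramer's rule, $\operatorname{adj}(B)\,B=\det(B)\cdot\mathrm{Id}$, on square submatrices $B$.

- If $\delta$ is a $k\times k$ minor of $J$, then $\delta R^k\subseteq\operatorname{Row}(J)$. So $\delta\in\mathfrak a$.
- If $\delta$ is a $4k\times4k$ minor of $J'$, then $\delta R^{4k}\subseteq\operatorname{Row}(J')$. Multiplying on the right by $C$ gives $\delta\in\mathfrak a$.

These minors are forms of degree at most $16e$, and they are zero-free by (N2). Theorem 4(a) gives $X_0^{80e}\in\mathfrak a$. Therefore $V_1\times\dots\times V_k\subseteq W(J)$. □

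**Lemma 10. Correctness of GR.** *If $f$ is computed by a nondegenerate formula of height $\Delta$, then $\mathrm{GR}(\nabla f,\Delta)$ returns an ANF formula of height $\Delta$ computing $f$.*

*Proof.* We use induction on $\Delta$. The case $\Delta=0$ is clear. Otherwise let $f_1,\dots,f_4$ be the children of $f$. Let $V$ be the span of the $\bar f_i$, and let $G$ be the matrix with columns $\nabla f_i$.

*Step GR-2.* Apply Lemmas 8 and 9 to the family consisting of $f$ alone. They give $W(u)=V$ and $\dim V=4$. So there is an $A\in\mathrm{GL}(4,\mathbb F)$ with
$$(\bar f_2,\bar f_1,\bar f_4,\bar f_3)^T=A\,(h_1,\dots,h_4)^T.$$
By (2), the matrix $GA$ solves the system in this step. By Lemma 8(a), applied to each row, the solution is unique. Hence $M=GA$.

*Step GR-3.* Suppose $\Delta=1$. Since $M=GA$, the $\lambda_i$ form a basis of the span of the linear forms $f_i$. Hence $f=Q(\lambda)$ for a quadratic form $Q$ of rank four. The linear forms $\bar\lambda_i$ are a basis of $V$, so $Q$ is the only solution of $Q(\bar\lambda)=\bar f$. All $b_i$ are nonzero, and the returned formula computes $\sum_i b_iz_i^2=f$.

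*Step GR-4.* Suppose now that $\Delta\ge2$. Lemma 9, applied to the family $f_1,\dots,f_4$, gives
$$W(M)=(V_1\times\dots\times V_4)\,A.$$
Right multiplication by a matrix $B\in\mathbb F^{4\times4}$ maps $V_1\times\dots\times V_4$ into itself exactly when $B_{ii'}V_i\subseteq V_{i'}$ for all $i,i'$. By Lemma 8(c), this means that $B$ is diagonal. Hence
$$E=\{A^{-1}BA\;:\;B\text{ diagonal}\}.$$
The eigenvalues of $\sum_r\tau^rT_r$ are the diagonal entries of the corresponding $B$. Since the $T_r$ span $E$, each of their six pairwise differences is a nonzero polynomial in $\tau$ of degree at most three. So one of the 19 values of $\tau$ makes them distinct.

The eigenvectors are then the columns of $A^{-1}$, up to order and scaling. As $MA^{-1}=G$, we obtain
$$u_i=c_i\,\nabla f_{\pi(i)}$$
for a permutation $\pi$ and nonzero scalars $c_i\in\mathbb F$.

*Step GR-5.* By (1), $g_i=c_i\bar f_{\pi(i)}$, so the $g_i$ are a basis of $V$. By (2) and Lemma 8(a), the system in this step has the unique solution
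$$w_i=c_i^{-1}\,\nabla f_{\pi(i)^*}.$$
The four vectors $\nabla f_j$ are linearly independent over $\mathbb F$, by (1) and $\dim V=4$. So the admissible indices $m$ are exactly the two with $\pi(m)\notin\{\pi(1),\pi(1)^*\}$. For either of them,
$$f=(c_1f_{\pi(1)})\cdot(c_1^{-1}f_{\pi(1)^*})+(c_mf_{\pi(m)})\cdot(c_m^{-1}f_{\pi(m)^*}).$$
This is an identity in all $n+1$ variables. Its four factors have restricted gradients $u_1,w_1,u_m,w_m$. By Fact 3(a), each factor is computed by a nondegenerate formula of height $\Delta-1$. By induction, the four recursive calls return formulas for these factors. □

### 4.3 Random ANF formulas are nondegenerate

**Lemma 11.** *Let $n\ge36$. A homogeneous ANF formula of size $s$, with leaf coefficients drawn independently and uniformly from $S$, is nondegenerate with probability at least $1-O(s^{5/2})/|S|$.*

*Proof.* Fix a family whose children have degree $e$. Definition 7 asks that a constant number of lists be zero-free. Every form in these lists has degree at most $16e$, both in $X_0,\dots,X_4$ and in the leaf coefficients.

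To apply Lemma 6, we give an example over $\overline{\mathbb F}$ for each list separately. The gates $f_{ij}$ have disjoint sets of leaves. By Fact 3(b), we may therefore set each of them, independently, to any sum of two products of $e$ linear forms.

*Example for* (N1). Set the chosen gates to $e$-th powers of distinct variables among $X_0,\dots,X_4$. Avoid $X_0$ if it is itself one of the five chosen forms.

*Example for* (N2). Rename the 32 variables $X_5,\dots,X_{36}$ as $Y_{ij}$ and $Z_{ij}$, for $1\le i,j\le4$. Put $L_{ij}=X_j+Y_{ij}$. For $1\le i\le k$, let
$$\begin{aligned}
f_{i1}&=L_{i1}^e+L_{i2}^e+X_0^{e-1}Z_{i1}, &\qquad f_{i2}&=L_{i1}^e-L_{i2}^e+X_0^{e-1}Z_{i2},\\
f_{i3}&=L_{i3}^e+L_{i4}^e+X_0^{e-1}Z_{i3}, & f_{i4}&=L_{i3}^e-L_{i4}^e+X_0^{e-1}Z_{i4}.
\end{aligned}$$
Binary forms split into linear factors over $\overline{\mathbb F}$, so each of these is a sum of two products of $e$ linear forms. Let $x\in\overline{\mathbb F}^5$ be nonzero.

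The rows of $J'$ indexed by the $Z_{ij}$ with $i\le k$ form the matrix $X_0^{e-1}\cdot\mathrm{Id}$. So $J'(x)$ has independent columns if $e=1$ or $x_0\ne0$.

Suppose instead that $e\ge2$ and $x_0=0$. Then $x_j\ne0$ for some $j\in\{1,\dots,4\}$, and
$$f_i\big|_{X_0=0}=L_{i1}^{2e}-L_{i2}^{2e}+L_{i3}^{2e}-L_{i4}^{2e}.$$
The rows of $J(x)$ indexed by $Y_{1j},\dots,Y_{kj}$ therefore form the matrix $\pm2e\,x_j^{2e-1}\cdot\mathrm{Id}$. So $J(x)$ has independent columns, and (N2) holds.

*The union bound.* By Lemma 6, the family violates (N1) or (N2) with probability $O(e^5)/|S|$. Put $d=2^\Delta\le\sqrt s$. At most $d^2/e^2$ families have children of degree $e$. Summing $O(d^2e^3)/|S|$ over $e=1,2,4,\dots,d/2$ gives $O(d^5)/|S|=O(s^{5/2})/|S|$. □

## 5 The Formula Reconstruction algorithm

**Proof of Theorem 1.** Let $\phi$ have height $\Delta$, and put $d=2^\Delta$. Replace the constant term $a_0$ of each leaf by $a_0X_0$. The resulting homogeneous formula computes
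$$\hat f=X_0^d\,f(X_1/X_0,\dots,X_n/X_0).$$
If $\phi$ is drawn from $\mathcal D(n,s,S)$, this formula is distributed as in Lemma 11. The algorithm has three steps.

1. **Computing $\nabla\hat f$.** For each $j\in\{5,\dots,n\}$, set all variables of $f$ other than $X_1,\dots,X_4,X_j$ to zero. Interpolate the result from its values on $\{0,\dots,d\}^5$, and homogenize it to degree $d$. This gives the restriction of $\hat f$ to $X_0,\dots,X_4,X_j$. Differentiating and then setting $X_j=0$ gives the entries $0,\dots,4$ and $j$ of $\nabla\hat f$.

2. **Reconstruction.** Run $\mathrm{GR}(\nabla\hat f,\Delta)$. If it fails, output `Fail`. Otherwise set $X_0=1$ in its output, obtaining an ANF formula $\psi$ of size $s$.

3. **Verification.** Compare $\psi$ with the blackbox at $ns$ independent random points of $\{1,\dots,2d\}^n$. Output $\psi$ if all values agree, and `Fail` otherwise.

**Correctness.** Both $f$ and the output of $\psi$ have degree at most $d$. By Lemma 5, a wrong $\psi$ passes the test with probability at most $2^{-ns}$, whatever $\phi$ is. If the homogenized formula is nondegenerate, then by Lemma 10 the formula $\psi$ computes $f$ and is returned. By Lemma 11, this covers all but an $O(s^{5/2})/|S|$ fraction of $\mathcal D(n,s,S)$.

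**Running time.** The first step makes $O(nd^5)$ queries and takes time polynomial in $n$ and $d\le\sqrt s$. The other two steps take time $(ns)^{O(1)}$. □

## 6 Conclusion

A random ANF formula can be rebuilt from the gradient of its output along a single four-dimensional subspace. The hypothesis $n\ge36$ serves only to make room for the example in Lemma 11, and we have not optimized it. For $n\le3$, however, four forms need not have a common projective zero. The singular points behind both this proof and that of [GKQ14] may then be absent, and it would be interesting to find a method for that case.
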